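# WEAK RELATIONS AT EVERY SCALE: OPTIMAL JOINT COMMUNITY RECOVERY WITHOUT KNOWN PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The binary symmetric joint stochastic block model (JSBM) consists of a graph on $n$ items and a bipartite relation between those items and $m$ features, all carrying hidden signs. Anonymous (2026) proved that weak recovery has the additive threshold $\Lambda_A+\Lambda_F=1$ when degrees are fixed, $m$ is proportional to $n$, and the parameters are known. We determine the optimal overlap itself and remove all three assumptions. For arbitrary edge densities and arbitrary $n,m\to\infty$, the optimal overlap is given by the largest fixed point of an explicit distributional recursion. For each $\varepsilon>0$, one polynomial-time algorithm, which is given no model parameters, comes within $\varepsilon$ of this value whenever $\log m=o(n)$. The formula yields the complete weak-recovery phase diagram, including a regime in which the two relations do not add. The proofs rest on a single cavity step that is valid at every density.

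## 1 INTRODUCTION

Two questions organize the theory of community recovery: when can hidden groups be estimated better than chance, and how accurately? For the sparse stochastic block model (SBM) with two symmetric groups, both are settled. The threshold is due to Mossel et al. (2015; 2018) and Massoulié (2014), and the optimal accuracy to Mossel et al. (2016) and Yu & Polyanskiy (2024).

Less is known when several relations describe the same objects. In the JSBM, items link to each other and to features that have hidden groups of their own. Zhou et al. (2020) predicted that the strengths of the two relations add and that belief propagation (BP) is Bayes-optimal. Anonymous (2026) proved the threshold prediction, with an unspecified positive overlap above the threshold. That theorem needs fixed degrees, proportional populations and known parameters, and it leaves learning the channel correlations open. We therefore ask: *what is the best possible accuracy at an arbitrary density and aspect ratio, and can it be reached efficiently from the data alone?*

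We answer both parts. Let $V=[n]$ be the items and $U=[m]$ the features, with independent uniform signs $\xi=(\sigma,\tau)$. Given the signs, the observations are independent, with

$$\mathbb P(A_{ij}=1\mid\xi)=p_{A,n}(1+s_{A,n}\sigma_i\sigma_j),\qquad \mathbb P(F_{i\mu}=1\mid\xi)=p_{F,n}(1+s_{F,n}\sigma_i\tau_\mu).$$

The densities $p_{A,n},p_{F,n}\in(0,\frac12]$ and correlations $s_{A,n},s_{F,n}\in[-1,1]$ may depend on $n$ in any way. Denser relations are covered by complementing. For each relation put $\kappa=ps^2/(1-p)$, and define

$$\Lambda_{A,n}=n\kappa_A,\qquad u_n=m\kappa_F,\qquad v_n=n\kappa_F,\qquad \Lambda_{F,n}=u_nv_n.$$

We call the first three quantities the *rates*. They measure what an item learns from items, what an item learns from features, and what a feature learns from items. In terms of their limits, the recovery region turns out to be

$$\boxed{\Lambda_A>1,\qquad\text{or}\qquad u>0\ \text{ and }\ \Lambda_A+\Lambda_F>1.}\tag{1}$$

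**Key mechanism.** We study a new vertex attached to an existing instance. For the converse, revealing a few labels makes the observations of that vertex almost independent. For the algorithm, we delete a block of vertices, solve the smaller instance recursively, and attach the block again. Neither argument needs the graph to be locally a tree.

**Contributions.**

1. **Exact optimal overlap.** We identify the limiting Bayes-optimal overlap at every density and aspect ratio. To our knowledge this is new for the JSBM even with fixed degrees and known parameters.
2. **Optimal recovery without parameters.** A polynomial-time algorithm depending only on $\varepsilon$ is within $\varepsilon$ of the best estimator that knows the parameters. Its weak-recovery stage needs only a two-line variance recursion, in place of an enumeration of path overlaps.
3. **Complete recovery phase diagram.** We prove (1), including impossibility on the boundary. An explicit algebraic number gives the optimal squared correlation within a factor of two.

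## 2 OPTIMAL OVERLAP AND SIGNAL GEOMETRY

For an estimator $x(A,F)\in[-1,1]^n$, let $\mathrm{ov}(x,\sigma)=|\langle x,\sigma\rangle|/n$. Let $\mathrm{OPT}$ be the supremum of $\mathbb E\,\mathrm{ov}$ over all estimators, which may depend on the parameters.

A parameter sequence with $n,m\to\infty$ is *convergent* if $s_{A,n},s_{F,n},\Lambda_{A,n},\Lambda_{F,n},u_n,m/n$ have limits $s_A,s_F\in[-1,1]$ and $\Lambda_A,\Lambda_F,u,\gamma\in[0,\infty]$. Every sequence has a convergent subsequence.

**Experiments.** An observation of a uniform sign $\xi_0$ is described by the law of its posterior mean. We accordingly call a mean-zero probability law $\pi$ on $[-1,1]$ an *experiment*. It is realized by observing $x\sim(1+\xi_0x)\pi(dx)$.

Write $q(\pi)=\int x^2d\pi$ and $\mathsf B_c=(\delta_c+\delta_{-c})/2$. Let $S_c$ denote pushforward under $x\mapsto cx$. Let $\pi\star\eta$ be the experiment that makes both observations, independently given $\xi_0$.

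For $\lambda\ge0$ and $s\ne0$, the *cloud* $\mathcal C_{\lambda,s}(\pi)$ observes a $\mathrm{Poisson}(\lambda/s^2)$ number of conditionally independent copies of $S_s\pi$. For $s=0$ it observes $\sqrt{\lambda q(\pi)}\,\xi_0+N(0,1)$.

**The recursion.** A convergent sequence is *saturated* if $\Lambda_A=\infty$ or $u=\Lambda_F=\infty$. In that case set $\Omega=1$. Otherwise it falls in exactly one row below. The last three rows assume $\min\{u,\Lambda_F\}>0$, and $f(t)=t/(1+t)$.

| Regime | Condition | $(\lambda_F,s_*)$ | $\mathcal G(\pi)$ | $\Psi(x)$ |
|---|---|---|---|---|
| negligible | $\min\{u,\Lambda_F\}=0$ | $(0,0)$ | $\delta_0$ | $0$ |
| proportional | $0<\gamma<\infty$ | $(u,s_F)$ | $\mathcal C_{u/\gamma,s_F}(\pi)$ | $uf(ux/\gamma)$ |
| many-feature | $\gamma=\infty$ | $(\Lambda_F,s_F^2)$ | $\pi$ | $\Lambda_Fx$ |
| few-feature | $\gamma=0$ | $(u,s_F)$ | $\mathsf B_1$ | $u$ |

Define

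$$\mathcal Q(\pi)=\mathcal C_{\Lambda_A,s_A}(\pi)\star\mathcal C_{\lambda_F,s_*}(\mathcal G\pi),\qquad \pi_*=\lim_{t\to\infty}\mathcal Q^t\mathsf B_1,\qquad \Omega=\int|x|\,d\pi_*.$$

Proposition 2 shows that the limit exists. Let $x_*$ be the largest fixed point in $[0,1]$ of $\Phi(x)=f(\Lambda_Ax+\Psi(x))$.

**Theorem 1 (Optimal recovery at every density and aspect ratio).**

1. *Along every convergent sequence, $\mathrm{OPT}\to\Omega$.*
2. *We have $\Omega>0$ exactly when (1) holds. For unsaturated sequences, $x_*\le q(\pi_*)\le2x_*$.*
3. *For every $\varepsilon>0$ there is a randomized algorithm whose only input is $(A,F)$, which uses $(n+m)^{O_\varepsilon(1)}$ arithmetic operations, and which satisfies $\liminf\mathbb E\,\mathrm{ov}\ge\Omega-\varepsilon$ along every convergent sequence with $\log m=o(n)$.*

**Fixed degrees.** Take $p_{A,n}=d_A/n$, $p_{F,n}=d_F/m$ and $0<\gamma<\infty$. Then (1) reads $d_As_A^2+d_F^2s_F^4/\gamma>1$, which is the recovery threshold of Anonymous (2026). Here $\pi_*$ is the limiting law of the root posterior mean on the two-type Poisson tree with revealed leaves.

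**When the relations do not add.** Take $m\sim\sqrt n$ and $\kappa_F=n^{-5/8}$. Then $\Lambda_F=\infty$ but $u=0$, so the items remain unrecoverable whenever $\Lambda_A\le1$. By (1), vanishing $u$ is the only obstruction to the additive law.

## 3 RELATED WORK

**Thresholds with auxiliary relations.** The closest result is that of Anonymous (2026). It also treats hypothesis testing, which we do not revisit. Florescu & Perkins (2016) found the threshold for a single unbalanced bipartite relation. Lu & Sen (2023) and Gong et al. (2026) obtained thresholds with Gaussian covariates. Stephan & Massoulié (2022) gave spectral guarantees for inhomogeneous graphs. These results do not identify the optimal overlap.

**Optimal accuracy.** Mossel et al. (2016) improved a weak estimator for the sparse SBM by running BP on held-out neighborhoods. Yu & Polyanskiy (2024) proved the fixed-point uniqueness that makes this optimal at all signal strengths, and Hopkins et al. (2026) studied optimal robust recovery. Gaussian formulas govern the SBM at diverging degree (Deshpande et al., 2017) and rectangular spiked matrices (Miolane, 2017). Dominguez & Mourrat (2024) used a sparse bipartite model to rule out a natural variational formula.

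**Borrowed techniques.** Proposition 2 follows the degradation-index method of Yu & Polyanskiy (2024), which strengthens the stringy-tree lemma of Evans et al. (2000). Limits of experiments through Hellinger transforms are classical (Le Cam, 1986). The converse adapts pinning (Montanari, 2008; Coja-Oghlan et al., 2018). The linear estimator is a color-coded path sum (Alon et al., 1995; Hopkins & Steurer, 2017; Anonymous, 2026). Enumerating logarithmically many labels goes back to Arora et al. (1999). Ranking conditionally independent predictors by their covariances appears in Parisi et al. (2014).

## 4 FROM LOCAL MESSAGES TO OPTIMAL RECOVERY

This section states the steps leading to the algorithm. Section 5 states the converse, and the appendices contain the proofs.

### 4.1 The informative fixed point

**Proposition 2.** *For an unsaturated sequence, $\pi_*$ exists and is a symmetric fixed point of $\mathcal Q$. For every symmetric experiment $\pi\ne\delta_0$, we have $\mathcal Q^t\pi\to\pi_*$. Moreover, Theorem 1(2) holds.*

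It therefore suffices to find a weak estimator and then simulate $\mathcal Q$.

### 4.2 One cavity step at any density

An observation $Y$ with parameters $(p,s)$ has *score* $\theta=s(Y-p)/(1-p)$. Let $Q$ be the law of the score when $Y\sim\mathrm{Bernoulli}(p)$. Given endpoint labels $\xi_0,\xi_w$, the score has law $(1+\theta\xi_0\xi_w)Q(d\theta)$, and

$$\mathbb E_Q\theta=0,\qquad \mathbb E_Q\theta^2=\kappa,\qquad|\theta|\le|s|.$$

Put $\widehat\pi(dx)=x^2\pi(dx)$. Define $N(\eta)$ to be $0$ in the negligible regime, $\Lambda_FS_{s_F}\widehat\eta$ in the many-feature regime, and $u\widehat\eta$ otherwise. A sequence of vectors $z\in[-1,1]^{V\cup U}$ has *profile* $(\pi,\eta)$, a pair of experiments, if weakly

$$\operatorname{avg}_i z_i^2\delta_{z_i}\to\widehat\pi,\qquad u_n\operatorname{avg}_\mu z_\mu^2\delta_{z_\mu}\to N(\eta).$$

It is *calibrated* if, in addition, for all $j\ge1$,

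$$\operatorname{avg}_i(\sigma_i-z_i)z_i^j\to0,\qquad u_n\operatorname{avg}_\mu(\tau_\mu-z_\mu)z_\mu^j\to0.$$

Attach a new vertex with uniform label $\xi_0$. Give it conditionally independent scores $\theta_w\sim(1+\theta\xi_0t_w)Q_w(d\theta)$, one for each possible neighbor $w$. Its message is

$$z_0=\tanh\sum_w\operatorname{atanh}(\theta_wz_w).\tag{2}$$

The *actual law* has $t_w=\xi_w$. The *idealized law* has $t_w=z_w$, and under it $z_0$ is the posterior mean of $\xi_0$. Let $\zeta_n^I$ and $\zeta_n^F$ be the laws of $z_0$ for a new item and a new feature.

**Lemma 3 (Cavity step).** *Consider an unsaturated sequence and deterministic $z,\xi$, where $z$ has profile $(\pi,\eta)$. The statements about a new feature concern the proportional and many-feature regimes, and use only the item coordinates of $z$.*

1. *Under the idealized law,*
$$\zeta_n^I\to\mathcal C_{\Lambda_A,s_A}(\pi)\star\mathcal C_{\lambda_F,s_*}(\eta),\qquad u_n\widehat\zeta_n^F\to N(\mathcal G\pi).$$
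2. *If $z$ is calibrated and $|s_A|,|s_F|<1$, the same limits hold under the actual law. Also, for $j\ge1$, the quantity $\mathbb E(\xi_0-z_0)z_0^j$ is $o(1)$ for an item and $o(1/u_n)$ for a feature.*

### 4.3 Nested cavities and selection

The first stage amplifies a few known labels. Let $\rho$ be the largest root of $\rho^2=\Lambda_{A,n}\rho+\Lambda_{F,n}$. It exceeds one exactly when $\Lambda_{A,n}+\Lambda_{F,n}>1$.

**Lemma 4 (Seeded weak recovery).** *Suppose $\rho\ge\rho_0>1$, and either $u_n\ge u_0>0$ or $F$ is absent. For each $\delta>0$ there are $c=c(\delta,\rho_0,u_0)>0$ and a polynomial-time algorithm with the following property. Given the parameters and the labels of $O(\log n)$ prescribed items, it returns $Z\in[-1,1]^n$ such that $\operatorname{avg}_i\sigma_iZ_i\ge2c$ with probability at least $1-\delta$, for all large $n,m$.*

The second stage applies (2) on nested subinstances. Trying all parameter values and seed labels then produces a list of candidates.

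A *rule* $g$ is a randomized map from the observations of a new item to $[-1,1]$. Given the labels of $V\cup U$ and the new label $\xi_0$, its mean has the form $\mathrm{const}+\mathrm{adv}(g)\,\xi_0$. We call $\mathrm{adv}(g)$ its *advantage*.

Fix $\varepsilon\in(0,\frac12)$ and $r=\lceil8/\varepsilon^2\rceil$. Put each vertex in a set $D$ independently with probability $1/r$. A *check rule* reads only the observations between the new item and $D$. A *main rule* reads only the others.

**Proposition 5 (Candidate lists).** *There are nested lists $\mathcal L_1\subset\mathcal L_2\subset\cdots$ of rules, closed under negation. The list $\mathcal L_K$ can be built from $(A,F,D)$ and evaluated in $(n+m)^{O_K(1)}$ operations. For each convergent sequence with $\Omega>0$, there are $K$ and a subsequence along which, with probability at least $1-\varepsilon$, the list $\mathcal L_K$ contains a main rule of advantage at least $\Omega-2\varepsilon$ and a check rule of advantage at least $1/K$.*

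The covariance of a main rule and a check rule is the product of their advantages. Hence the best rule can be found without any labels (Appendix E.3).

## 5 THE MATCHING CONVERSE

**Proposition 6.** *Along every convergent sequence, $\limsup\mathrm{OPT}\le\Omega$.*

The proof adds extra vertices with revealed labels. A telescoping information bound shows that a further block of new vertices nearly follows the idealized law. By exchangeability, that block represents the whole instance. Hence the empirical law of the posterior means satisfies the cavity equation and is no more informative than $\pi_*$ (Appendix D).

## 6 CONCLUSION

In the binary symmetric JSBM, neither polynomial running time nor ignorance of the parameters costs a fixed amount of overlap. This holds at every density and for every diverging, subexponential number of features. The polynomial exponent of our algorithm is large and depends on $\varepsilon$. We do not address whether ordinary BP has the same uniform guarantee.

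## REFERENCES

N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

Anonymous. Weak sparse relations add up: Sharp limits for joint community detection. Submission to ICLR 2027, 2026.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

T. Dominguez and J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233, 2024.

W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

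S. Gong, D. Huang, and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.

S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

C. Lu and S. Sen. Contextual stochastic block model: Sharp thresholds and contiguity. *JMLR*, 2023.

L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

L. Miolane. Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473, 2017.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.

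E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.

E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

F. Parisi, F. Strino, B. Nadler, and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 2014.

L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024. arXiv:2211.15242.

P. Zhou, T. Li, and P. Zhang. Phase transitions and optimal algorithms for semisupervised classifications on graphs: From belief propagation to graph convolution network. *Phys. Rev. Research*, 2020.

## A NOTATION AND BASIC FACTS

**Roadmap.** Appendix B proves Proposition 2, Appendix C proves Lemma 3, and Appendix D proves Proposition 6. Appendix E constructs the algorithm and completes Theorem 1.

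Write $x\oplus y=(x+y)/(1+xy)$, and let $\operatorname{clip}$ be projection onto $[-1,1]$. Bayes' rule gives

$$\int\psi\,d(\pi\star\eta)=\iint(1+xy)\,\psi(x\oplus y)\,\pi(dx)\eta(dy).$$

Experiments form a weakly compact set, and $\widehat\pi$ determines $\pi$.

**Transforms.** For $0<\alpha<1$ define

$$g_\alpha(x)=\frac{1+(2\alpha-1)x-(1+x)^\alpha(1-x)^{1-\alpha}}{x^2},\qquad g_\alpha(0)=2\alpha(1-\alpha).$$

This function is continuous and nonnegative on $[-1,1]$. The Hellinger transform

$$H_\pi(\alpha)=\int(1+x)^\alpha(1-x)^{1-\alpha}d\pi=1-\int g_\alpha\,d\widehat\pi$$

is multiplicative under $\star$.

A finite measure $\nu$ on $[-1,1]$ is determined by the function $\alpha\mapsto\int g_\alpha d\nu$. To see this, put $\ell=2\operatorname{atanh}x$. Minus the second derivative in $\alpha$ is the Laplace transform $\int_{(-1,1)}e^{\alpha\ell}(1-x)(\ell/x)^2d\nu$, which determines $\nu$ on $(-1,1)$. The remaining term $2\alpha\nu\{1\}+2(1-\alpha)\nu\{-1\}$ determines the endpoint masses. By compactness, pointwise convergence of Hellinger transforms therefore implies weak convergence of experiments.

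Direct calculation gives, for $s\neq0$ and for $s=0$,

$$H_{\mathcal C_{\lambda,s}(\pi)}(\alpha)=\exp\Big(-\lambda\int g_\alpha\,d(S_s\widehat\pi)\Big).\tag{3}$$

Thus clouds are jointly continuous in $(\lambda,s,\pi)$, and their rates add under $\star$. Since $\frac12\le g_{1/2}\le1$, multiplicativity also gives

$$q(\pi_1\star\cdots\star\pi_k)\le2\sum_jq(\pi_j).\tag{4}$$

**Order.** Write $\pi\preceq\eta$ for the convex order. Equivalently, $\beta_\pi\le\beta_\eta$ on $(-1,1)$, where $\beta_\pi(t)=\int|x+t|\,d\pi$. We have

$$\beta_{\pi\star\zeta}(t)=\int(1+ty)\,\beta_\pi(t\oplus y)\,\zeta(dy).\tag{5}$$

So the order is preserved by $\star$, as well as by $S_c$, mixtures and limits. It follows that Poisson clouds, their Gaussian limits, and $\mathcal Q$ are monotone.

Every experiment satisfies $\pi\preceq\mathsf B_1$. For symmetric $\pi$ we have $\beta_\pi(t)=\int\max(|x|,|t|)\,d\pi$, and Jensen's inequality gives $\pi\succeq\mathsf B_c$ whenever $0\le c\le\int|x|\,d\pi$.

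## B THE INFORMATIVE FIXED POINT

**Lemma 7.** *Let $\pi,\eta$ be symmetric, let $0\le c\le1$, and write $\mathcal C=\mathcal C_{\lambda,s}$. Then*

$$S_c\pi\star S_c\eta\succeq S_c(\pi\star\eta),\qquad \mathcal C(S_c\pi)\succeq S_c\,\mathcal C(\pi).\tag{6}$$

*If $0<c<1$, then $\mathcal C(S_c\pi)\succeq S_{c'}\mathcal C(\pi)$ for some $c'\in(c,1)$.*

*Proof.* Assume $0<c<1$, since the endpoint cases are trivial. By bilinearity, it suffices to prove the first inequality for $\pi=\mathsf B_a$ and $\eta=\mathsf B_b$. On its left and right sides, $|x|$ takes the respective values

$$x_\pm=\frac{c|a\pm b|}{1\pm c^2ab}\ \text{ with probabilities }\frac{1\pm c^2ab}2,\qquad y_\pm=\frac{c|a\pm b|}{1\pm ab}\ \text{ with probabilities }\frac{1\pm ab}2.$$

Both laws have mean $c\max(a,b)$, and the second is supported in $[x_-,x_+]$. Comparing $\max(\cdot,|t|)$ with its chord on that interval proves the inequality. Induction on the number of copies gives the claim for Poisson clouds, and continuity gives it for $s=0$.

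If $ab>0$, then $y_+$ lies strictly inside $(x_-,x_+)$. The comparison of the $\beta$-functions is then strict for $x_-<|t|<x_+$.

For the last claim, assume $\lambda q(\pi)>0$, as otherwise both sides are $\delta_0$. Put $\chi=\mathcal C_{\lambda/3,s}(\pi)$ and $\zeta=\mathcal C_{\lambda/3,s}(S_c\pi)$. By (6),

$$\mathcal C(S_c\pi)\succeq S_c\chi\star S_c\chi\star\zeta\succeq S_c(\chi\star\chi)\star\zeta\succeq S_c\,\mathcal C(\pi).\tag{7}$$

The support of $\chi$ contains $1$, because the Poisson count, or the Gaussian observation, is unbounded. Taking $a,b$ near $1$ above shows that

$$\beta_{S_c\chi\star S_c\chi}(t)>\beta_{S_c(\chi\star\chi)}(t)\qquad\text{whenever }0<\operatorname{atanh}t<2\operatorname{atanh}c.$$

Under $\zeta$, the support of $\operatorname{atanh}y$ contains $\ell\mathbb Z$ for some $0<\ell\le\operatorname{atanh}c$. Indeed, for $s=0$ the support is $\mathbb R$. For $s\ne0$, take any positive $\ell$ in the support of $\operatorname{atanh}(scx)$, $x\sim\pi$.

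Every open interval of length $2\operatorname{atanh}c$ meets $\ell\mathbb Z$. By (5), the middle comparison in (7) is therefore strict at every $|t|<1$.

Put $c_1=(1+c)/2$. On $[-c_1,c_1]$ the gap is at least some $\delta>0$. Take $c'=\min(c+\delta,c_1)$. Replacing $c$ by $c'$ on the right of (7) changes its $\beta$-function by at most $\delta$. For $|t|\ge c_1$ the new function equals $|t|$, which is the minimum over all experiments. This proves the claim. □

**Proof of Proposition 2.** The symmetric iterates $\mathcal Q^t\mathsf B_1$ decrease. By compactness and continuity, they converge to a fixed point $\pi_*$.

In every regime, $\mathcal G(S_c\pi)\succeq S_c\mathcal G(\pi)$ for symmetric $\pi$. Apply the strict part of Lemma 7 to the two clouds and combine them by (6). For each $0<c<1$, this gives $c'>c$ with

$$\mathcal Q(S_c\pi_*)\succeq S_{c'}\pi_*.\tag{8}$$

Let $\pi\ne\delta_0$ be symmetric. Then $\pi\succeq\mathsf B_c\succeq S_c\pi_*$ for some $c\in(0,1)$. By (8), the sequence $\mathcal Q^tS_c\pi_*$ increases to a fixed point $\pi_-\preceq\pi_*$.

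Let $\bar c\in[c,1]$ be maximal with $S_{\bar c}\pi_*\preceq\pi_-$. If $\bar c<1$, applying $\mathcal Q$ and (8) contradicts maximality. So $\pi_-=\pi_*$. The iterates $\mathcal Q^t\pi$ are squeezed between two sequences with this limit.

We turn to Theorem 1(2). For symmetric experiments,

$$1-q(\pi\star\eta)=\iint\frac{(1-x^2)(1-y^2)}{1-x^2y^2}\,d\pi\,d\eta\ge(1-q(\pi))(1-q(\eta)),$$

where the integrand is zero when $|xy|=1$.

Also, when $0<q<1$, the statistic $x/q$ is an unbiased estimate of $\xi_0$ with conditional variance $(1-q)/q$. Combine two such estimates with inverse-variance weights. Since the posterior mean maximizes correlation with $\xi_0$, it follows that $q/(1-q)$ is superadditive under $\star$.

Divide each cloud into $k$ equal factors, and note that $k\,q(\mathcal C_{\lambda/k,s}(\pi))\to\lambda q(\pi)$. Any product of symmetric clouds with $t=\sum_j\lambda_jq(\pi_j)$ thus satisfies

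$$f(t)\le q\le1-e^{-t}\le2f(t/2).\tag{9}$$

In every regime, (9) gives

$$\Phi(q(\pi))\le q(\mathcal Q\pi)\le2\Phi(q(\pi)/2).$$

Iterating the first inequality from $\mathsf B_1$ yields $q(\pi_*)\ge x_*$. The second gives $q(\pi_*)/2\le\Phi(q(\pi_*)/2)$. Since $\Phi$ is nondecreasing, this forces $q(\pi_*)/2\le x_*$.

Finally, $\Psi$ is concave and $f(x)<x$ for $x>0$. So $x_*>0$ exactly when $\Phi(0)>0$ or the slope of $\Phi$ at zero exceeds one. By the table, this is (1). Saturated sequences satisfy (1) as well. □

## C THE CAVITY STEP

**Idealized law.** In an unsaturated sequence, $\kappa_A,\kappa_F\to0$. For a relation with $\kappa>0$, the probability measure $\theta^2Q(d\theta)/\kappa$ has mass $1-p$ at $s_n$ and mass $p$ at $-ps_n/(1-p)$. It converges to $\delta_s$: either $s\ne0$, which forces $p\to0$, or both atoms tend to zero.

The new vertex observes the $\star$-product of the experiments $\chi_w=\mathrm{Law}_Q(\theta_wz_w)$. Its transform is $\prod_w(1-\int g_\alpha d\widehat\chi_w)$, and $\max_wq(\chi_w)\to0$. For an item,

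$$\sum_w\widehat\chi_w\to\Lambda_AS_{s_A}\widehat\pi+S_{s_F}N(\eta)=\Lambda_AS_{s_A}\widehat\pi+\lambda_FS_{s_*}\widehat\eta.$$

So (3) identifies the limit. The same argument treats a feature in the proportional regime.

In the many-feature regime, $v_n\to0$, and

$$u_n\int g_\alpha\,d\widehat\zeta_n^F=u_n\sum_i\int g_\alpha\,d\widehat\chi_i+O(u_nv_n^2)\to\int g_\alpha\,dN(\pi).$$

The measures $u_n\widehat\zeta_n^F$ have bounded mass by (4). The uniqueness statement in Appendix A shows that they converge to $N(\pi)$.

**Actual law.** First consider an item, or a feature in the proportional regime. Fix a real $y$ and expand $e^{\mathrm iy\operatorname{atanh}x}=\sum_{j\ge0}a_jx^j$ for $|x|<1$. Given $\xi_0$, the characteristic function of $\operatorname{atanh}z_0$ is the product over $w$ of

$$1+\sum_{j\ge2}a_jz_w^j\,\mathbb E_Q\theta_w^j+\xi_0t_w\sum_{j\ge1}a_jz_w^j\,\mathbb E_Q\theta_w^{j+1}.$$

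For $j\ge2$ we have $|\mathbb E_Q\theta_w^j|\le\kappa_ws_0^{j-2}$ with a fixed $s_0<1$. Each factor is thus $1+O(\kappa_w|z_w|)$. Since $\sum_w\kappa_w^2z_w^2\to0$, the logarithms can be linearized with total error $o(1)$.

The actual and idealized log-characteristic functions therefore differ by

$$\xi_0\sum_{j\ge1}a_j\sum_w(\xi_w-z_w)z_w^j\,\mathbb E_Q\theta_w^{j+1}+o(1).$$

Each inner sum tends to zero by calibration. For $j\ge2$ it is $O(s_0^{j-1})$, because $\sum_w\kappa_wz_w^2$ is bounded. So the difference vanishes by dominated convergence.

Under the idealized law, $\operatorname{atanh}z_0$ has bounded conditional mean and variance, and hence is tight. Lévy's theorem shows that $(\xi_0,z_0)$ has the same limit under both laws. The idealized law satisfies $\mathbb E(\xi_0-z_0)z_0^j=0$ exactly, which gives the last claim in these cases.

It remains to treat a feature in the many-feature regime. Given $\xi_0$, the variables $h_i=\operatorname{atanh}(\theta_iz_i)$ are independent, and $|\mathbb Eh_i|+\mathbb Eh_i^2=O(\kappa_F)$.

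Fix $j\ge1$. Put $\psi=\tanh^j$ and $\psi_i(y)=\mathbb E\psi(y+h_i)-\psi(y)$. Taylor's theorem gives $\|\psi_i'\|_\infty+\|\psi_i''\|_\infty=O(\kappa_F)$. Telescoping, and applying Taylor's theorem again,

$$\mathbb E\psi\Big(\sum_ih_i\Big)=\sum_i\mathbb E\psi_i\Big(\sum_{l<i}h_l\Big)=\sum_i\mathbb E(\theta_iz_i)^j+O(v_n^2).$$

Averaging over $\xi_0$ gives

$$\mathbb Ez_0^{j+1}=\mathbb E_Q\theta^{j+1}\sum_iz_i^{j+1}+O(v_n^2),\qquad \mathbb E\xi_0z_0^j=\mathbb E_Q\theta^{j+1}\sum_i\sigma_iz_i^j+O(v_n^2).$$

After multiplication by $u_n$, both converge to $\int x^{j-1}dN(\pi)$. Moments determine measures on $[-1,1]$, so Lemma 3 follows. □

**Thinning.** Suppose the new vertex independently replaces each score of a relation by zero with a given probability. This multiplies $\kappa$ by the retention probability and leaves $\theta^2Q/\kappa$ unchanged. The proof never used the identity $u_n/v_n=m/n$. Lemma 3 therefore also holds for any three smaller rates obtained by thinning. The proportional row then applies when $u_n,v_n$ have finite positive limits, with $\lim v_n$ in place of $u/\gamma$.

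## D PINNING AND THE CONVERSE

We prove Proposition 6. The saturated case is trivial, so assume the sequence is unsaturated.

**Extra blocks.** Put $L=\lfloor n^{1/5}\rfloor$ and $T=L^2$. Set $L_F=\lceil Lu_n\rceil$ in the proportional and many-feature regimes, and $L_F=0$ otherwise. Then $L_Fv_n=O(L)$.

Enlarge the model by blocks $B_1,\dots,B_T$, each with $L$ items and $L_F$ features. Call $V\cup U$ the *core*. Let $R\subset V$ be a uniformly random set of $L$ items. Let $\mathcal H_j$ consist of:

- all observations among the core and $B_1,\dots,B_j$;
- the set $R$, and the labels of $R\cup B_1\cup\dots\cup B_j$.

Write $z_w^{(j)}=\mathbb E[\xi_w\mid\mathcal H_j]$. There are at most $2n$ items in the enlarged model. Revealing all their labels and using (4) gives $\mathbb E(z_\mu^{(j)})^2\le4v_n$ for core features. Hence

$$u_n\mathbb E(z_\mu^{(j)})^2\le\min(u_n,4\Lambda_{F,n})=O(1).\tag{10}$$

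In the following definitions, $b$ ranges over a fresh block, $w$ over the core, and $Y_{bw}$ is the corresponding observation:

$$J_j=\sum_{b,w}I(Y_{bw};\mathcal H_j\mid\xi_b),\qquad M_j=\mathbb E\operatorname{avg}_V(z^{(j)})^2+u_n\mathbb E\operatorname{avg}_U(z^{(j)})^2.$$

Both sequences are nondecreasing, and $M_j=O(1)$. Bounding relative entropy by $\chi^2$ shows that each term of $J_j$ is at most $\kappa_{bw}\mathbb E(z_w^{(j)})^2$. Thus $J_j=O(L)$, and some $j<T$ satisfies

$$(J_{j+1}-J_j)+(M_{j+1}-M_j)=O(1/L).\tag{11}$$

Fix this $j$, and write $z=z^{(j)}$ and $B=B_{j+1}$. Let $\mathcal H^+$ be $\mathcal H_{j+1}$ without the labels of $B$, and let $z^+$ be the posterior means given $\mathcal H^+$.

**Approximate independence.** Define a law $\widetilde{\mathbb P}$ with the same marginal on $(\mathcal H_j,\xi_B)$ as $\mathbb P$. Given these variables, the new observations in $\mathcal H^+$ are independent. Those between $B$ and the core follow the idealized law for $z$, which is their true conditional marginal. The remaining ones follow $Q$.

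The remaining observations contribute $O(TL^2\kappa_A+TLL_F\kappa_F)=O(L^4/n)$ to the relative entropy. Ordering the block–core pairs $e=(b,w)$, we get

$$D(\mathbb P\|\widetilde{\mathbb P})=\sum_eI(Y_e;Y_{<e}\mid\mathcal H_j,\xi_B)+O(L^4/n).$$

The sum is at most $2(J_{j+1}-J_j)$. To see this, let $b'$ be a fresh copy of $b$. The term of $J_{j+1}-J_j$ indexed by $e$ is at least

$$I(Y_{b'w};Y_{<e}\mid\mathcal H_j,\xi_B,\xi_{b'}).$$

The event $\xi_{b'}=\xi_b$ has probability $\frac12$. On it, $(Y_{b'w},Y_{<e})$ has the same conditional law as $(Y_e,Y_{<e})$. This proves the bound, so $D(\mathbb P\|\widetilde{\mathbb P})\to0$.

Under $\widetilde{\mathbb P}$, the labels of $B$ are independent given $\mathcal H^+$. Their posterior means $\widetilde z_b$ are given by (2). Use the chain rule, superadditivity of relative entropy against a product measure, and Pinsker's inequality. They give

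$$\sum_{b\in B}\mathbb E(z_b^+-\widetilde z_b)^2\le2D(\mathbb P\|\widetilde{\mathbb P})\to0.\tag{12}$$

**The cavity equation.** Let $a(x)=x^2\psi(x)$ with $\psi$ Lipschitz. Then $|a(x)-a(y)|\le C|x-y|(|x|+|y|)$.

Suppose $L_F>0$, and let $B^F$ be the set of features in $B$. Let $\zeta_n^F$ be the idealized message law for $z$. We claim that consecutive terms of

$$u_n\operatorname{avg}_Ua(z),\quad u_n\operatorname{avg}_Ua(z^+),\quad u_n\operatorname{avg}_{B^F}a(z^+),\quad u_n\operatorname{avg}_{B^F}a(\widetilde z),\quad u_n\int a\,d\zeta_n^F$$

differ by $o(1)$ in probability. The four comparisons are as follows.

1. Since $\mathcal H_j\subset\mathcal H^+\subset\mathcal H_{j+1}$, (11) gives $u_n\mathbb E\operatorname{avg}_U(z^+-z)^2\to0$. Apply Cauchy–Schwarz and (10).
2. The variables $z^+_\mu$, $\mu\in U\cup B^F$, are exchangeable. The difference therefore has second moment at most $2u_n^2(1/m+1/L_F)\,\mathbb Ea(z_\mu^+)^2=O(\kappa_F+1/L)$.
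3. Apply (12), the bound $u_n/L_F\le1/L$, and Cauchy–Schwarz.
4. Under $\widetilde{\mathbb P}$, the $\widetilde z_\mu$ are i.i.d. with law $\zeta_n^F$ given $\mathcal H_j$. By (4), the conditional variance is $O(u_n^2v_n/L_F)=O(1/L)$. The conclusion transfers to $\mathbb P$, because the total variation distance vanishes.

The same argument applies to items in every regime, with $(u_n,L_F)$ replaced by $(1,L)$. The items in $R$ contribute only $O(L/n)$.

Let $\pi_n$ be the empirical law of $(z_i)_{i\in V}$, and put $N_n=u_n\operatorname{avg}_Uz_\mu^2\delta_{z_\mu}$. These random measures are tight by (10). Take a joint subsequential limit $(\pi,N_\infty)$ and use Skorokhod representation.

The average of $z$ over either population is a conditional expectation of the average label. It therefore tends to zero, and $\pi$ is an experiment. Next, $N_\infty=N(\eta)$ for an experiment $\eta\preceq\mathcal G\pi$:

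- In the proportional and many-feature regimes, the feature comparison and Lemma 3(1) give this with $\eta=\mathcal G\pi$.
- In the negligible regime, $N_\infty=0$ by (10).
- In the few-feature regime, take $\eta$ to be the limiting empirical law of the feature means. It is centered, so $\eta\preceq\mathsf B_1$.

The item comparison and Lemma 3(1) now give, almost surely,

$$\pi=\mathcal C_{\Lambda_A,s_A}(\pi)\star\mathcal C_{\lambda_F,s_*}(\eta)\preceq\mathcal Q\pi.$$

Hence $\pi\preceq\mathcal Q^t\mathsf B_1$ for every $t$, and so $\limsup\mathbb E\operatorname{avg}_V|z_i|\le\Omega$.

**The overlap.** Let $x$ be any estimator. We may assume it is deterministic. Let $\iota\in\{\pm1\}$ be the sign of $\operatorname{avg}_Rx_i\sigma_i$, which is $\mathcal H_j$-measurable. This sample mean is within $L^{-1/2}$ of $\operatorname{avg}_Vx_i\sigma_i$ in $L^1$. Therefore

$$\mathbb E\,\mathrm{ov}(x,\sigma)\le\mathbb E[\iota\operatorname{avg}_Vx_i\sigma_i]+2L^{-1/2}\le\mathbb E\operatorname{avg}_V|z_i|+o(1).\qquad\square$$

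## E NESTED CAVITIES AND POLYNOMIAL-TIME RECOVERY

When dividing a population into equal classes, we discard the vanishing fraction of leftover vertices. This changes none of the limits.

### E.1 Seeded weak recovery

We prove Lemma 4. Constants $C$ depend only on $\rho_0$ and $u_0$. Put

$$a=\Lambda_{A,n}/\rho,\qquad h=v_n/\rho,\qquad n_*=\min(n,m).$$

Then $1-a=\Lambda_{F,n}/\rho^2$. If $F$ is absent, take $a=1$, $h=0$, $n_*=n$, and omit all feature terms. Otherwise, $\rho^2\ge u_nv_n=u_n^2n/m$ gives

$$h/\rho\le1/u_0,\qquad h/n\le1/n_*,\qquad n\le m\rho^2/u_0^2.\tag{13}$$

Fix an integer $J\ge2$ with $(1-1/J)\rho_0>1$, and put $\varrho=(1-1/J)\rho$. Let $k$ be the least even integer with $\varrho^k\ge n$. By (13), $k=O(\log n_*)$.

Divide each population into $Jk$ equal color classes. Take $M$ seed items of each color, where $M$ is a large constant.

**The recursion.** For a set $I$ of $Jk-t$ colors, $0\le t\le k$, we define a vector $X(I)$ on the vertices with those colors. We call $t$ its level. At level zero, set $X_i=\sigma_in/(JkM)$ on seeds and $X_w=0$ elsewhere.

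At higher levels, consider a vertex of color $b\in I$, and put $I'=I\setminus\{b\}$. With $W=\theta/\kappa$, set$$X_i(I)=a\operatorname{avg}_jW_{ij}X_j(I')+(1-a)\operatorname{avg}_\mu W_{i\mu}X_\mu(I'),\qquad X_\mu(I)=\operatorname{avg}_jW_{j\mu}X_j(I').$$

The averages run over vertices colored in $I'$, and terms with zero coefficient are omitted. There are at most $2^{Jk}=n^{O(1)}$ color sets, so all these vectors can be computed in polynomial time.

**Means.** Let $Y^V(I)=\operatorname{avg}_i\sigma_iX_i(I)$ and $Y^U(I)=\operatorname{avg}_\mu\tau_\mu X_\mu(I)$. Condition on the labels and observations inside $I'$. The variables $\xi_wX_w(I)$ of color $b$ are then independent. Their means are $aY^V(I')+(1-a)Y^U(I')$ for items and $Y^V(I')$ for features.

Let $(y_t^V,y_t^U)\in[0,1]^2$ follow this linear recursion, started from $(1,0)$. Since $k$ is even,

$$y_k^V=\frac{1+(1-a)^{k+1}}{2-a}\ge\frac12.$$

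Let $e_t$ be the largest $L^2$ distance of $Y^V(I)$ from $y_t^V$, or of $Y^U(I)$ from $y_t^U$, over sets at level $t$. Then $e_0=0$.

**Variances.** Let $P_t$ be the largest value of $\mathbb E\operatorname{avg}_iX_i^2$ or $h\,\mathbb E\operatorname{avg}_\mu X_\mu^2$ at level $t$. Thus $P_0=n/(JkM)$.

Averaged over the new vertex's label, $W^2$ has conditional mean exactly $1/\kappa$. Also, $I'$ contains at least a fraction $1-1/J$ of each population. The expected conditional variance of $\sigma_iX_i$ at level $t+1$ is therefore at most

$$\frac1{1-1/J}\Big(\frac{a^2}{\Lambda_{A,n}}+\frac{(1-a)^2}{u_nh}\Big)P_t=\frac{P_t}\varrho.$$

For a feature it is at most $P_t/(h\varrho)$. Note that $mh\varrho\ge nu_0/2$.

Use independence within each color and the triangle inequality across colors. As long as $e_t\le1$, this gives

$$P_{t+1}\le4\max(1,h)+P_t/\varrho,\qquad e_{t+1}\le e_t+C\sqrt{kP_t/n}.$$

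For large $M$ and $n_*$, induction and (13) yield

$$P_t\le\varrho^{-t}P_0+C\max(1,h),\qquad e_t\le CM^{-1/2}+C\sqrt{k^3/n_*}\le1.$$

At the top level, (13) then gives $\mathbb E\operatorname{avg}_iX_i^2\le4+P_{k-1}/\varrho\le C_0$, where $C_0$ depends only on $\rho_0,u_0$.

**Clipping.** Choose $M$ so that $Y^V\ge3/8$ at the top level with probability at least $1-\delta/2$. By Markov's inequality, $\operatorname{avg}_iX_i^2\le2C_0/\delta$ with probability at least $1-\delta/2$.

Take $H=\lceil16C_0/\delta\rceil$ and $Z_i=\operatorname{clip}(X_i/H)$. We have $|X_i-HZ_i|\le X_i^2/H$. So on both events, $\operatorname{avg}_i\sigma_iZ_i\ge1/(4H)$. The lemma follows with $c=1/(8H)$. □

### E.2 Simulating the recursion

We prove Proposition 5. We first describe a procedure that receives the parameters and $O(\log n)$ bits of advice, and then enumerate these inputs.

**Weakening the model.** Resampling each observation from $\mathrm{Bernoulli}(p)$ with probability $1-\omega$ multiplies its correlation by $\omega$.

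If the sequence is saturated, use resampling to reduce either $\Lambda_{A,n}$ or $\min(u_n,\Lambda_{F,n})$ to a large constant $R$, and erase the signal in the other relation. Along a convergent subsequence, $\Lambda_Ax+\Psi(x)\ge Rx/2$ on $[0,1]$. The new value of $\Omega$ is then at least $x_*\ge1-2/R$. So we may assume the sequence is unsaturated, at an arbitrarily small cost.

Now take $\omega<1$ and multiply both correlations by $\omega$. Define the *target rates* to be $\omega^3$ times the original rates, with two exceptions. In the few-feature regime, the target for $v_n$ is $1/(1-\omega)$. In the negligible regime, we delete $F$. Primes will denote the recursion with the new correlations and the target rates. It is of negligible, proportional or many-feature type.

We claim that $\liminf_{\omega\uparrow1}\Omega'\ge\Omega$. Choose $x_0>0$ with $\Phi(x_0)>x_0$. This inequality persists for $\omega$ near one, so $\pi_*'\succeq\mathsf B_{x_0}$ by Theorem 1(2). Hence $\pi_*'\succeq\mathcal Q'^t\mathsf B_{x_0}$ for every $t$.

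For fixed $t$, the right side tends to $\mathcal Q^t\mathsf B_{x_0}$ as $\omega\uparrow1$. This follows from continuity of clouds, together with (9) in the few-feature regime. Letting $t\to\infty$ and using Proposition 2 proves the claim.

Fix $\omega$ so that $\Omega'>0$ and the total loss so far is less than $\varepsilon/8$. Every subinstance that keeps more than a fraction $\omega$ of each population has at least the target rates. Lemma 4 thus applies to all such subinstances with $\delta=\varepsilon^2/2$ and a common constant $c$.

**The number of rounds.** Write $\mathcal R(\pi,\eta)=\mathcal C_{\Lambda_A',s_A'}(\pi)\star\mathcal C_{\lambda_F',s_*'}(\eta)$. Define

$$(\pi_0,\eta_0)=(\mathsf B_c,\delta_0),\qquad(\pi_{j+1},\eta_{j+1})=(\mathcal R(\pi_j,\eta_j),\,\mathcal G'\pi_j).$$

Then $\pi_{2j}\to\pi_*'$. If $\Lambda_A'=0$, this holds because $\pi_{2j}=\mathcal Q'^j\mathsf B_c$. Otherwise, both $\pi_0$ and $\pi_1$ dominate $S_{c_1}\pi_*'$ for some $c_1\in(0,1)$. The iterates of $S_{c_1}\pi_*'$ increase and those of $\mathsf B_1$ decrease. Induction then gives

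$$\mathcal Q'^jS_{c_1}\pi_*'\preceq\pi_{2j},\,\pi_{2j+1}\preceq\mathcal Q'^j\mathsf B_1,$$

and Proposition 2 applies.

Fix $t$ with $\pi_{t+1}\ne\delta_0$ and $\int|x|\,d\pi_{t+1}\ge\Omega'-\varepsilon/8$. Then fix $L$ with $1-t/L>\omega$, and divide each population into $L$ equal colors. We construct messages $z(I)$ for all sets $I$ of at least $L-t$ colors.

**Initialization.** When $|I|=L-t$, run Lemma 4 inside $I$. The advice consists of the seed labels and the number $\widehat y$, defined as $\operatorname{avg}_i\sigma_iZ_i$ rounded up to a multiple of $1/n$. Put $\varphi_I=\mathbf 1\{\widehat y\ge2c\}$.

If $\varphi_I=0$, set $z(I)=0$. Otherwise give the features the message zero, and set $z_i=c\iota_i$. Here the $\iota_i$ are independent signs with means $c(Z_i-\operatorname{avg}Z)/\widehat y\in[-1,1]$.

In the second case, the averages of $\sigma_i$, $\iota_i$ and $\sigma_i\iota_i$ tend in probability to $0$, $0$ and $c$. So in both cases $z(I)$ is calibrated in probability, with profile $(S_{\varphi_I}\mathsf B_c,\delta_0)$.

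**Iteration.** For larger $I$, a vertex of color $b$ applies (2) to $z(I\setminus b)$, after thinning its scores to the target rates.

The vector $z(I\setminus b)$, including its advice, depends only on labels and observations inside $I\setminus b$ and on independent coins. Given these, the labels and messages of color $b$ are i.i.d. within each population, and they follow the actual law of Lemma 3.

The averages defining profile and calibration have conditional variance $O(1/n)$ for items. For features it is $O(u_n^2\,\mathbb Ez_0^2/m)$, which is $O(\kappa_F)$ in probability. Lemma 3(2) and Chebyshev's inequality now show by induction that $z(I)$ is calibrated in probability, with profile

$$\pi_I=\operatorname{avg}_{b\in I}\mathcal R(\pi_{I\setminus b},\eta_{I\setminus b}),\qquad\eta_I=\operatorname{avg}_{b\in I}\mathcal G'\pi_{I\setminus b}.$$

These profiles are random, but they take only finitely many values, one for each pattern of initial successes. So the deterministic lemma applies along almost surely convergent subsequences.

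Put $\varphi_I=\operatorname{avg}_{b\in I}\varphi_{I\setminus b}$. By convexity, $\operatorname{avg}_bS_{c_b}\pi\succeq S_{\operatorname{avg}_bc_b}\pi$. Combining this with (6) gives, for $|I|=L-t+j$,

$$\pi_I\succeq S_{\varphi_I}\pi_j,\qquad\eta_I\succeq S_{\varphi_I}\eta_j.\tag{14}$$

Let $\varphi$ be the value of $\varphi_I$ for the full color set. Then $\mathbb E(1-\varphi)\le\varepsilon^2/2$, so $\varphi\ge1-\varepsilon$ with probability at least $1-\varepsilon/2$.

**The two rules.** A new item resamples its observations and thins them to the target rates. Its check rule is the message (2) computed from $D$. Its main rule is $\operatorname{clip}(rz_0)$, where $z_0$ is computed from the complement of $D$.

The set $D$ is independent of the messages. By Chebyshev's inequality, restricting to $D$ or its complement preserves the averages that define profile and calibration. It multiplies the two cloud rates by $1/r$ or $1-1/r$.

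Let $\zeta$ be $\mathcal R(\pi_t,\eta_t)$ with both rates divided by $r$, so that $\zeta^{\star r}=\pi_{t+1}$. By Lemma 3(2), (14) and (6), the limiting experiments of the two messages dominate $S_\varphi\zeta$ and $S_\varphi\zeta^{\star(r-1)}$. The check rule thus has advantage at least $\varphi^2q(\zeta)-o(1)$, and $q(\zeta)>0$.

For conditionally i.i.d. observations of a sign, the increments of mutual information decrease. The $r$th increment is therefore at most $(\log2)/r$. By Pinsker's inequality, dropping one of $r$ copies changes the posterior mean by at most $\sqrt{2/r}$ in $L^1$. Also, $x\operatorname{clip}(rx)\ge|x|-1/r$. So the main rule has advantage at least

$$\varphi\Big(\int|x|\,d\pi_{t+1}-\sqrt{2/r}\Big)-\frac1r-o(1).$$

When $\varphi\ge1-\varepsilon$, this is at least $\Omega-\frac{15}8\varepsilon-o(1)$.

**Enumeration.** Round the four model parameters to admissible multiples of $(n+m)^{-10}$. This preserves all limits. It changes the law of the data, and the advantage of every rule, by $o(1)$. So we may assume the parameters lie on this grid. The two resampling probabilities and three target rates can be taken on the same grid, within $[0,n+m]$.

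Let $\mathcal L_K$ contain the rules, and their negatives, obtained from all choices of:

- these nine numbers;
- whether $F$ is deleted;
- integers $J,M,H,t,L\le K$, and depths $k\le K\log n$ for the initial runs;
- advice strings of at most $K\log n$ bits.

A computation that becomes undefined returns zero. The lists have polynomial size and cost. For large enough $K$, the list includes the run just analyzed. □

### E.3 Selection and proof of Theorem 1

Part 2 of the theorem is contained in Proposition 2. We prove parts 1 and 3.

**The selection procedure.** Assume $\log m=o(n)$, and put $n_0=\lceil\sqrt{n\log(n+m)}\rceil$. Then $\log(n+m)\ll n_0\ll n$. Divide the items into groups $B_0,B_1,\dots$ of size $n_0$, and draw one set $D$. For each $b\ge1$, build $\mathcal L_K$ on the instance without $B_0\cup B_b$, and call it list $b$. These reduced instances have the same limiting parameters as the original.

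1. From list 1, choose the main rule and check rule with the largest absolute empirical covariance on $B_0$. Keep the check rule $g'$.
2. From each list $b$, choose the main rule $g_b$ with the largest empirical covariance with $g'$ on $B_0$.
3. Apply $g_b$ to the items of $B_b$. Output zero on $B_0$ and on leftover items.

Every evaluation of a rule uses fresh coins.

**Analysis.** Condition on $D$, the lists, and all labels and observations outside $B_0$. The items of $B_0$, with their observations to vertices outside $B_0$, are then i.i.d.

A main rule $g$ and a check rule $g''$ read disjoint observations, so they are independent given the item's label. Their covariance is therefore $\mathrm{adv}(g)\,\mathrm{adv}(g'')$. By Hoeffding's inequality and a union bound, all empirical covariances are within $o(1)$ of these products, with probability $1-o(1)$.

The same argument, conditioning on the $b$th reduced instance, gives $\operatorname{avg}_{i\in B_b}\sigma_ig(i)=\mathrm{adv}(g)+o(1)$. This holds simultaneously for all $b$ and all rules $g$ in list $b$.

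Suppose that each list is *good* with probability at least $1-\varepsilon$. By this we mean that it contains a main rule of advantage at least some given $\Gamma\ge\varepsilon$, and a check rule of advantage at least $1/K$.

If list 1 is good, then $|\mathrm{adv}(g')|\ge\varepsilon/K-o(1)$. Since the lists are closed under negation, for every $b$,

$$\operatorname{sign}(\mathrm{adv}(g'))\,\mathrm{adv}(g_b)\ge\max_g|\mathrm{adv}(g)|-o(1),$$

where the maximum is over main rules in list $b$. All groups are thus oriented by the same sign, and

$$\mathbb E\,\mathrm{ov}\ge(1-2\varepsilon)\Gamma-o(1).\tag{15}$$

**Part 1.** Suppose $\Omega>0$. Apply Proposition 5 to the reduced instances along any subsequence, and use (15) with $\Gamma=\Omega-2\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\liminf\mathrm{OPT}\ge\Omega$.

This conclusion does not need $\log m=o(n)$. An estimator in the definition of $\mathrm{OPT}$ knows the parameters, so it enumerates only the advice. Its lists have size $n^{O(1)}$, and it may take $n_0=\lceil\sqrt{n\log n}\rceil$. Proposition 6 completes part 1.

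**Part 3.** It remains to choose $K$ independently of the parameters. Say that $K$ *suffices* for a finite choice of sizes and parameters if either $\mathrm{OPT}\le4\varepsilon$, or $\mathcal L_K$ is good with probability at least $1-\varepsilon$ for $\Gamma=\mathrm{OPT}-3\varepsilon$. This property is monotone in $K$.

Some $K=K(\varepsilon)$ suffices for all choices with $n,m\ge K$. If not, pick a counterexample for each $K$ and pass to a convergent subsequence. Proposition 6 gives $\Omega\ge\limsup\mathrm{OPT}\ge4\varepsilon$. By Proposition 5, one fixed $K$ then suffices along a further subsequence. This contradicts monotonicity.

Run the selection procedure with $K(\varepsilon)$. By part 1, the reduced instances have $\mathrm{OPT}\to\Omega$. If $\Omega>4\varepsilon$, then (15) gives $\liminf\mathbb E\,\mathrm{ov}\ge\Omega-5\varepsilon$. Otherwise that bound is trivial. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof of Theorem 1. □
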